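\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[a4paper,margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\J}{\mathcal J}
\newcommand{\Risk}{\mathcal R}
\newcommand{\tnorm}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\loss}{loss}

\begin{document}

\title[Width two simulates every architecture]{ReLU Networks of Width Two Simulate Every Architecture on Digital Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hern\'andez and Zuazua proved that a ReLU network of width $2$ memorizes any $N$ labeled points with $O(N)$ layers, and asked how the structure of the data could be used to shorten it. We show that, when the inputs have finitely many digits, width $2$ can use any structure that another network uses. Every ReLU network with $k$ neurons, whatever its architecture and input dimension, is reproduced on a grid by a network of width $2$ and depth $O(kb)$, where $b$ is the number of bits of precision involved. The hidden layers after the first all share one fixed matrix, and the target is encoded in bounded biases. The order $kb$ cannot be improved at any fixed width.

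Second, we estimate the cost of simultaneous controllability of each individual dataset. Up to the input length and logarithms, the least squared parameter norm of a width-$2$ interpolant lies between the Boolean circuit size of the dataset and its square root.

Finally, we prove that global minimization of the $\ell^2$-regularized loss over networks of width $2$, with a regularization parameter depending only on $N$, competes statistically with all ReLU architectures at once.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and main results}

\subsection{Motivation and summary of the main results}
A network $\phi(\theta,\cdot)$ \emph{memorizes} a dataset $\D=\{x_i,y_i\}_{i=1}^N$ when $\phi(\theta,x_i)=y_i$ for all $i$. If layers are viewed as time steps, this is a problem of simultaneous controllability: one sequence of controls has to steer $N$ initial states to their targets.

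Hern\'andez and Zuazua \cite{HZ} solved this problem at the smallest possible width. For $M$ classes they built a ReLU network of width $2$ and depth $2N+4M-1$, estimated its norm, and deduced bounds for regularized training. Their construction projects the data onto a line and then handles the points one by one. Its size therefore grows with $N$ even when the labels follow a simple rule. Among their open problems \cite[Section 7, (2)--(3)]{HZ}, they point out that the projection may destroy the structure of the data, suggest that wider layers could preserve it, and ask for the resulting trade-off between width and depth.

There is reason to expect width $2$ to be a severe restriction. Such a network sees only two linear functions of its input, and it has no room to store a value while it works on another. Yet a bound that grows with $N$ as fast as the worst case cannot explain why a trained network should predict well. This leads to our question: \emph{if some network fits the data with few neurons, does a network of width $2$ do so as well?}

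We answer it affirmatively for \emph{digital data}, meaning inputs on a grid, such as bit strings or images with quantized pixels.

\begin{itemize}
\item Our first result converts any ReLU network into one of width $2$. The depth and the squared norm are of the order of the number of neurons times the number of bits of precision. Neither depends on $N$ or on the number of connections. A matching lower bound holds at every fixed width.

\item We then compare the cost of memorizing a given dataset at width $2$ with its Boolean circuit size, from above and from below. Each is polynomial in the input length exactly when the other is.

\item Finally, we show that global minimizers of the regularized training functional, taken over width $2$ and all depths, generalize. They satisfy an oracle inequality against all ReLU networks.
\end{itemize}

\subsection{Problem formulation}
Let $\sigma(t)=\max\{t,0\}$ act on vectors coordinate by coordinate. We consider the multilayer perceptron (MLP)
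\begin{equation}\label{eq:mlp}
x^0=x\in\R^d,\qquad x^j=\sigma(W_jx^{j-1}+b_j)\quad(1\le j\le L),\qquad \phi(\theta,x)=W_{L+1}x^L+b_{L+1}\in\R .
\end{equation}
Its \emph{depth} is $L\ge1$, and its \emph{width} is the largest dimension of $x^1,\dots,x^L$. In \cite{HZ} the output also passes through $\sigma$. This does not affect our constructions, whose outputs are nonnegative.

Let $\Theta$ be the set of all parameters $\theta=\{W_j,b_j\}_j$ of width $2$ and arbitrary depth. We set
\[
\tnorm{\theta}^2=\sum_{j=1}^{L+1}\big(\|W_j\|_F^2+\|b_j\|^2\big),\qquad
\cost(\D)=\inf\big\{\tnorm{\theta}^2:\ \theta\in\Theta\text{ memorizes }\D\big\}.
\]
Unless stated otherwise, the inputs belong to the grid
\[
G_q=\{0,1/q,2/q,\dots,1\}^d,\qquad q\ge1\text{ an integer}.
\]

All the networks that we construct come from the scalar control system
\begin{equation}\label{eq:fold}
\xi^0=|v\cdot x-u_0|,\qquad \xi^t=|8\xi^{t-1}-u_t|\quad(1\le t\le S),\qquad\text{with }\|v\|_1\le1,\ |u_t|\le1\ (0\le t\le S).
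\end{equation}
We call the map $x\mapsto\xi^S$ a \emph{folding network}. Since $|t|=\sigma(t)+\sigma(-t)$, it is the MLP of width $2$ and depth $S+1$ with
\[
W_1=\begin{pmatrix}v^\top\\-v^\top\end{pmatrix},\quad
W_2=\dots=W_{S+1}=\begin{pmatrix}8&8\\-8&-8\end{pmatrix},\quad
b_{t+1}=\begin{pmatrix}-u_t\\u_t\end{pmatrix},\quad
W_{S+2}=(1,1),\quad b_{S+2}=0 .
\]
In particular, its parameters are bounded by $8$, and
\begin{equation}\label{eq:foldnorm}
\tnorm{\theta}^2\le 258\,S+6 .
\end{equation}

The networks to be simulated are not restricted in shape. A \emph{ReLU network with $k\ge1$ neurons} is a function $\Psi=z_{k+1}$ defined by
\begin{equation}\label{eq:target}
z_j(x)=a_j\cdot x+a_{j0}+\sum_{i<j}w_{ji}\,\sigma(z_i(x)),\qquad 1\le j\le k+1 .
\end{equation}
This covers fully connected, convolutional and residual architectures. For $e\in\R^{k+1}$, let $z_j^e$ be the solution of \eqref{eq:target} with each $a_{j0}$ replaced by $a_{j0}+e_j$. We say that $\Psi$ has \emph{condition} $\kappa\ge2$ if all its coefficients are at most $\kappa$ in absolute value and
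\begin{equation}\label{eq:cond}
|z_j(x)|\le\kappa,\qquad |z_j^e(x)-z_j(x)|\le\kappa\|e\|_\infty\qquad\text{for all }j,\ e,\text{ and }x\in[0,1]^d .
\end{equation}
Every network has a finite condition, and only its logarithm enters our estimates.

\subsection{Statement of the main results and strategies of the proofs}

\subsubsection{Simulation and memorization at width two}

\begin{theorem}[Simulation of every architecture]\label{th:main}
There is an absolute constant $C$ with the following property. Let $\Psi$ be a ReLU network on $\R^d$ with $k$ neurons and condition $\kappa$, and let $q\ge1$.
\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1)$ there is a folding network $\theta$, of depth $L$, such that
\[
\max_{x\in G_q}|\phi(\theta,x)-\sigma(\Psi(x))|\le\varepsilon,\qquad L+\tnorm{\theta}^2\le C\,k\log(kdq\kappa/\varepsilon).
\]
\item[(b)] Let $\D\subset G_q\times\{0,\dots,M-1\}$ satisfy $|\Psi(x_i)-y_i|\le1/4$ for all $i$. Then a folding network memorizes $\D$ exactly, with
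\[
L+\tnorm{\theta}^2\le C\,k\log(kdq\kappa).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:main}
We comment on the scope of this statement.
\begin{itemize}
\item The target may have order $k^2+kd$ weights, while the folding network has $d+L$ free parameters.
\item If $\Psi$ is an MLP of width $w$ and depth $D$ with coefficients bounded by $B\ge1$, induction on the layers gives the condition $\kappa=((w+d+1)B)^{D+1}$. The depth in (a) is then
\[
O\big(wD^2\log(2wdB)+wD\log(q/\varepsilon)\big).
\]
\item The same theorem holds at width $1$ for the activation $|t|$, since this is what \eqref{eq:fold} describes.
\end{itemize}
\end{remark}

Theorem \ref{th:main} follows from an exact result about a more flexible model of computation.

\begin{definition}\label{def:digit}
A \emph{digit circuit} on $X\subset[0,1]^d$ consists of functions $r_1,\dots,r_{K+1}:X\to\R$, called \emph{registers}, and positive integers $\ell_1,\dots,\ell_{K+1}$, called their \emph{lengths}, subject to two conditions.
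\begin{enumerate}
\item[(i)] For $j\le K$, the register $r_j$ takes values in $\{0,\dots,2^{\ell_j}-1\}$. Its $\ell_j$ binary digits are thus functions $X\to\{0,1\}$.
\item[(ii)] Each $r_j$ is an affine function of $x$ and of the digits of $r_1,\dots,r_{j-1}$. The coefficients are real, and their absolute values, including that of the constant term, add up to at most $2^{\ell_j}$.
\end{enumerate}
The \emph{output} is $r_{K+1}$ and the \emph{size} is $S=\ell_1+\dots+\ell_{K+1}$.
\end{definition}

\begin{theorem}[One layer per digit]\label{th:digit}
For every digit circuit of size $S$ on $X$ there is a folding network \eqref{eq:fold} with $\xi^S=|r_{K+1}|$ on $X$.
\end{theorem}

\begin{remark}[Boolean circuits]\label{rem:bool}
By a Boolean circuit we mean one made of two-input AND gates, with free negations. The conjunction of two bits is the leading digit of their sum, and negation is the affine map $\beta\mapsto1-\beta$. Each gate is therefore a register of length $2$. Consequently, a circuit with $s$ gates is computed exactly on $\{0,1\}^d$ by an MLP of width $2$ and depth $2s+2$.
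\end{remark}

\emph{Strategy of proof of Theorems \ref{th:main} and \ref{th:digit}.} There are four steps.
\begin{enumerate}
\item \textbf{Packing the registers.} We add up the equations of the circuit at decreasing scales. This gives one identity between an affine function of $x$, the output, and all the digits that the circuit will ever compute.
\item \textbf{Separation of scales.} A digit influences only later registers. Its coefficient in the identity therefore dominates all subsequent ones.
\item \textbf{Folding.} One fold removes one digit from the identity. In doing so it delivers that digit to all the registers that use it, so connections cost no layers.
\item \textbf{Rounding the target.} A ReLU neuron evaluated with $b$ bits is a digit circuit of size $O(b)$.
\end{enumerate}

\subsubsection{Sharpness}
The product of the number of neurons and the precision is necessary, and no fixed width avoids it.

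\begin{theorem}[Lower bound]\label{th:lower}
For every $w\ge2$ there is $c_w>0$ with the following property. Let $m,b\ge1$ be integers with $b\ge\log m$, and put
\[
d=(w+1)m,\qquad q=2^{b+2},\qquad k=2d+w+2,\qquad \kappa=dq .
\]
There is a ReLU network $\Psi$ with $k$ neurons and condition $\kappa$, with values in $\{0,1\}$ on $G_q$, such that every MLP of width at most $w$ satisfying $|\phi-\Psi|<1/2$ on $G_q$ has depth
\[
L\ge c_w\,k\log(kdq\kappa).
\]
No bound on the parameters of the MLP is assumed.
\end{theorem}

\emph{Strategy of proof.} We split the input into $w+1$ blocks and let $\Psi$ test whether all of them are nonzero. A network with few activation patterns is affine on many faces of some box, after the corresponding block is set to zero. The first layer has rank at most $w$, so it confuses a point of label $1$ with a point of one of these faces, where the label is $0$.

\smallbreak
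The grid is also necessary.

\begin{proposition}\label{prop:grid}
Let $\Psi(x)=\|x-(\frac12,\frac12,\frac12)\|_1$, and let $x_1,\dots,x_N$ be independent and uniform in $[0,1]^3$. For an absolute constant $c>0$, with probability at least $1-e^{-cN}$, every $\theta\in\Theta$ with $\max_i|\phi(\theta,x_i)-\Psi(x_i)|\le1/20$ has depth $L\ge c\sqrt N$.
\end{proposition}

If the same points are first rounded to $G_N$, Theorem \ref{th:main} fits $\Psi$ on them with depth $O(\log N)$.

\subsubsection{The cost of simultaneous controllability}
Let $q=2^b$ with $b\ge0$. A point $x\in G_q$ is described by the $n=d(b+1)$ binary digits of $qx$. For a dataset $\D\subset G_q\times\{0,1\}$ with distinct inputs, let $s(\D)$ be the least number of gates of a Boolean circuit that maps the digits of each $x_i$ to $y_i$.

\begin{theorem}[Cost and circuit size]\label{th:cost}
There is an absolute constant $C$ such that every such dataset satisfies
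\[
\cost(\D)\le C\,(s(\D)+n)\qquad\text{and}\qquad s(\D)\le C\,\Lambda^2\log^2\Lambda,\quad\text{where }\Lambda=\cost(\D)+n+1 .
\]
The power $\Lambda^2$ cannot be replaced by a smaller one.
\end{theorem}

Thus a family of datasets can be memorized at width $2$ with norm polynomial in $n$ if and only if it has circuits of size polynomial in $n$. The number of points, which may be exponential in $n$, plays no role.

\smallbreak
\emph{Strategy of proof.} The first bound comes from Remark \ref{rem:bool}. For the second, the norm of an interpolant controls both its depth and the precision needed to evaluate it.

\subsubsection{Implications for neural network training}
Let $(x_i,y_i)$, $1\le i\le N$, be independent samples from a probability measure $\mu$ on $G_q\times[0,1]$, with $N\ge2$. Let $\loss(a,y)$ be either $|a-y|$ or $|a-y|^2$. For a function $g$, set
\[
\Risk(g)=\int\loss(g(x),y)\,d\mu,\qquad \Risk_N(g)=\frac1N\sum_{i=1}^N\loss(g(x_i),y_i).
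\]
We use the training functional of \cite{HZ}, but leave the depth free:
\[
\J_\lambda(\theta)=\lambda\tnorm{\theta}^2+\Risk_N(\phi(\theta,\cdot)),\qquad\theta\in\Theta .
\]
Predictions are truncated to $[0,1]$, and we write $\bar\phi=\min\{1,\sigma(\phi)\}$.

\begin{theorem}[Regularized training at width two]\label{th:train}
There are absolute constants $C_0,C$ such that the following holds for every $\delta\in(0,1)$ and every ReLU network $\Psi$ with $k$ neurons and condition $\kappa$.
\begin{enumerate}
\item[(a)] Assume $0\le\Psi\le1$ on $G_q$, and let $\lambda=C_0/\sqrt N$. With probability at least $1-\delta$, every $\hat\theta\in\Theta$ with $\J_\lambda(\hat\theta)\le\inf_\Theta\J_\lambda+\lambda$ satisfies
\[
\Risk(\bar\phi(\hat\theta,\cdot))\le\Risk(\Psi)+C\,\frac{k\log(kdq\kappa N)+d+\sqrt{\log(2/\delta)}}{\sqrt N}.
\]
\item[(b)] Assume that $y\in\{0,1\}$ and $|\Psi(x)-y|\le1/4$ almost surely. With probability at least $1-\delta$, every $\hat\theta\in\Theta$ that memorizes the sample $\D$ with $\tnorm{\hat\theta}^2\le\cost(\D)+1$ satisfies
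\[
\mu\big\{|\phi(\hat\theta,x)-y|\ge\tfrac12\big\}\le C\,\frac{(k\log(kdq\kappa)+d)^2\log N+\log(2/\delta)}{N}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The training procedure does not depend on $\Psi$, so one may choose the comparison network that gives the best bound. A dense architecture with $k\ge d$ neurons has order $k^2$ weights. Up to the logarithms, (a) and (b) are therefore the usual rates $\sqrt{k^2/N}$ and $k^2/N$ for that number of parameters, obtained without knowing the architecture. Part (b) concerns interpolants of nearly minimal norm, which correspond to the limit $\lambda\to0$ studied in \cite{HZ}.
\end{remark}

\emph{Strategy of proof.} At width $2$ the statistical error is of order $(L+d)/\sqrt N$, and $\tnorm\theta^2$ controls $L$ unless the network is almost constant. The penalty thus absorbs the statistical error. Theorem \ref{th:main} supplies a competitor with a small penalty.

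\subsection{Related work}\label{sec:related}
\mbox{}

\noindent{\bf Finite sample memorization.} For separated data, Park, Lee, Yun and Shin \cite{PLYS} obtained memorization with a sublinear number of parameters. Vardi, Yehudai and Shamir \cite{VYS1} reached depth $\sqrt N$, up to logarithms, at width $12$. Yang and Yang \cite{YY} refined the trade-off between width and depth, and Siegel \cite{Sie} showed that order $N$ parameters are needed when the separation is exponentially small. Like \cite{HZ}, these works concern the worst labeling of $N$ points.

\smallbreak
\noindent{\bf Narrow networks.} Minimal widths for universal approximation are studied in \cite{Lu,HS,PYLS,KMP}, and \cite{HZ2} gives depth, norm and risk estimates at width $d+1$. These widths grow with $d$.

The closest result to Theorem \ref{th:main} is due to Vardi, Yehudai and Shamir \cite{VYS2}. They approximate an MLP of width $w$ and depth $D$ by one of width $\max\{d+2,10\}$ and depth of order $w^2D^2$, up to logarithms. Their version with bounded weights has width $\max\{5d,10\}$ and depth of order $w^3D^3$. Their inputs are continuous, and their first block rounds them to a grid. On the grid, Remark \ref{rem:main} gives width $2$, bounded weights, and depth of order $wD^2$.

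\smallbreak
\noindent{\bf Networks and circuits.} Siegelmann and Sontag \cite{SiSo} showed that recurrent networks of a large fixed size with real weights have the power of polynomial-size circuits. Barrington's theorem \cite{Bar} is the classical example of computation at very small width. Jacot \cite{Jac} relates a parameter norm of residual networks, without a restriction to small width, to circuit size.

Several of our ingredients are known. Bit extraction goes back to \cite{BMM}, the use of folds to \cite{Mon,Tel}, and a whole layer is packed into one number in \cite{VYS2}. Karloff and Ruzzo \cite{KR} proved that the superincreasing knapsack problem is P-complete, so the idea of evaluating a circuit by successive subtractions from one number is theirs. The recursion behind Lemma \ref{lem:fold} is that of nonrestoring division. The counting step in Theorem \ref{th:lower} is the box argument of Erd\H os \cite{Erd}.

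\subsection{Our contribution}
We show that a whole computation can be placed in the positions of the folds of a line. No neuron is needed to hold a digit, an accumulator or a copy of the input. This brings the width down to $2$ in every dimension and keeps all parameters bounded, at the optimal cost of one layer per digit. The norm bound then turns the control estimates into statements about individual datasets and about generalization.

\subsection{Outline}
Section \ref{sec:pre} collects the tools, and Section \ref{sec:example} works through an example. Theorems \ref{th:main} and \ref{th:digit} are proved in Section \ref{sec:proof}, and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:train} proves Theorems \ref{th:cost} and \ref{th:train}. Section \ref{sec:open} discusses limitations and open problems.

\subsection{Notation}
\begin{itemize}
\item Logarithms are in base $2$.
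\item $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ are the Euclidean, $\ell^1$, $\ell^\infty$ and Frobenius norms.
\item $C$ and $c$ are positive absolute constants that may change from line to line.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

\subsection{Geometrical interpretation}
The map $\xi\mapsto|\xi-u|$ folds the line at $u$. Consider two translates of one set, centered at $c/2$ and $-c/2$ and lying on opposite sides of the origin. Folding at $0$ brings their centers together, but reverses the orientation of one of them. Folding again at the common center removes this difference. Corresponding points now coincide, and the second fold can serve as the first fold of the next such operation.

\begin{lemma}[Folding lemma]\label{lem:fold}
Let $z,c_1,\dots,c_T\in\R$ satisfy
\begin{equation}\label{eq:super}
c_t\ge\sum_{\tau>t}|c_\tau|+2|z|\qquad(1\le t\le T).
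\end{equation}
For $\beta_1,\dots,\beta_T\in\{0,1\}$ and $0\le t\le T$, put $\eta_t=z+\sum_{\tau>t}(\beta_\tau-\frac12)c_\tau$. Then
\[
|\eta_t|=\big|\,|\eta_{t-1}|-c_t/2\,\big|\qquad(1\le t\le T).
\]
\end{lemma}

\begin{proof}
Let $s=2\beta_t-1\in\{-1,1\}$. Then $s\eta_{t-1}=c_t/2+s\eta_t$. This is nonnegative, since $|\eta_t|\le c_t/2$ by \eqref{eq:super}. Hence $|\eta_{t-1}|-c_t/2=s\eta_t$.
\end{proof}

The positions of the folds do not depend on the digits $\beta_t$. The same controls therefore work for all inputs simultaneously.

\subsection{Norm and depth}

\begin{lemma}\label{lem:norm}
Let $\theta$ have depth $L$, and let $R=\tnorm\theta^2$.
\begin{enumerate}
\item[(i)] Every product of $\|W_j\|_F$ over distinct indices is at most $e^R$. In particular, every composition of consecutive layers is $e^R$-Lipschitz.
\item[(ii)] If $0<\varepsilon\le1$ and $L>4R+\log(d/\varepsilon)$, then $|\phi(\theta,x)-\phi(\theta,x')|<\varepsilon$ for all $x,x'\in[0,1]^d$.
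\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $t\le e^{t^2}$. For (ii), the inequality of arithmetic and geometric means bounds the Lipschitz constant of $\phi(\theta,\cdot)$ by
\[
\prod_{j=1}^{L+1}\|W_j\|_F\le\Big(\frac R{L+1}\Big)^{(L+1)/2}\le2^{-L-1}<\frac\varepsilon d .
\]
The cube has diameter $\sqrt d$, and the claim follows.
\end{proof}

\subsection{Uniform convergence}\label{sec:vc}
We use two standard facts.

First, suppose that membership in a family of sets with $p$ real parameters can be decided with $t$ arithmetic operations and comparisons. Then the family has VC dimension at most $4p(t+2)$; see \cite{GJ} and \cite[Theorem 8.4]{AB}.

Second, let a family of sets have VC dimension at most $V\ge1$, and let $\mu_N$ be the empirical measure of $N\ge2$ independent samples from $\mu$. Each of the following holds with probability at least $1-\delta$, simultaneously for all sets $E$ of the family \cite[Chapter 4]{AB}:
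\begin{align}
|\mu(E)-\mu_N(E)|&\le C\sqrt{\frac{V+\log(1/\delta)}N},\label{eq:vc1}\\
\mu(E)&\le C\,\frac{V\log N+\log(1/\delta)}N\qquad\text{if }\mu_N(E)=0.\label{eq:vc2}
\end{align}

A network in $\Theta$ of depth $L$ has $O(L+d)$ parameters and is evaluated with $O(L+d)$ operations. Its hidden states are nonnegative, so shorter networks can be padded with identity layers. Consequently, sets defined by a network of depth at most $L$, together with a bounded number of further parameters and operations, form a family with
\begin{equation}\label{eq:vcdim}
V\le C(L+d)^2 .
\end{equation}

\section{Sketch of the proof of Theorem \ref{th:digit}: An example}\label{sec:example}

Give $x=(x^{(1)},x^{(2)},x^{(3)})\in\{0,1\}^3$ the label $x^{(1)}x^{(2)}+x^{(3)}\bmod2$. A digit circuit for this rule is
\[
r_1=x^{(1)}+x^{(2)}=2\beta_1+\beta_2,\qquad r_2=\beta_1+x^{(3)}=2\beta_3+\beta_4,\qquad r_3=\beta_4 .
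\]

\noindent\textbf{1) Packing the registers.} For readability we use the scales $100$, $10$ and $1$. Adding the three equations at these scales gives
\[
A(x):=100x^{(1)}+100x^{(2)}+10x^{(3)}=190\beta_1+100\beta_2+20\beta_3+9\beta_4+r_3 .
\]
The coefficient $190=200-10$ records the place of $\beta_1$ in $r_1$ and its use by $r_2$. Further uses of $\beta_1$ would only modify this same coefficient.

\smallbreak
\noindent\textbf{2) Separation of scales.} The numbers $190,100,20,9$ satisfy \eqref{eq:super} with $z=r_3\in\{0,1\}$. Their sum is $319$, so $\eta_0=A(x)-159.5$.

\smallbreak
\noindent\textbf{3) Folding.} By Lemma \ref{lem:fold}, folding at $159.5$ and then at half of each coefficient produces the label:
\[
\begin{array}{l|rrrrrr}
A(x)&0&10&100&110&200&210\\\hline
\text{fold at }159.5&159.5&149.5&59.5&49.5&40.5&50.5\\
\text{fold at }95&64.5&54.5&35.5&45.5&54.5&44.5\\
\text{fold at }50&14.5&4.5&14.5&4.5&4.5&5.5\\
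\text{fold at }10&4.5&5.5&4.5&5.5&5.5&4.5\\
\text{fold at }4.5&0&1&0&1&1&0
\end{array}
\]
In the general proof we also dilate by $8$ at each step, which keeps the controls in $[-1,1]$.

\section{Proof of Theorems \ref{th:main} and \ref{th:digit}}\label{sec:proof}

Fix a digit circuit as in Definition \ref{def:digit}. The first three subsections prove Theorem \ref{th:digit}.

\subsection{Packing the registers}
Put $P_0=0$, $P_j=\ell_1+\dots+\ell_j$ and $\rho_j=8^{-P_j}$. Since $2^{\ell_i}\rho_i=4^{-\ell_i}\rho_{i-1}\le\rho_{i-1}/4$ and $\rho_i\le\rho_{i-1}/8$, we have
\begin{equation}\label{eq:tail}
\sum_{i=j+1}^{K+1}2^{\ell_i}\rho_i\le\frac27\rho_j\qquad(0\le j\le K).
\end{equation}
Let $T=P_K$. List the digits as $\beta_1,\dots,\beta_T$, register by register and with the most significant digit first. Thus
\begin{equation}\label{eq:digits}
\rho_jr_j=\sum_{P_{j-1}<t\le P_j}p_t\beta_t\quad(j\le K),\qquad\text{where }p_t=2^{P_j-t}\rho_j\text{ for }P_{j-1}<t\le P_j .
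\end{equation}
By condition (ii), there are affine functions $A_j$ and constants $g_{jt}$ such that
\begin{equation}\label{eq:regs}
r_j=A_j(x)+\sum_{t=1}^Tg_{jt}\beta_t\quad(j\le K+1),\qquad g_{jt}=0\text{ for }t>P_{j-1}.
\end{equation}
The same condition gives $|r_{K+1}|\le2^{\ell_{K+1}}$, because $X\subset[0,1]^d$. Define
\[
A=\sum_{j=1}^{K+1}\rho_jA_j,\qquad \gamma_t=\sum_{j=1}^{K+1}\rho_jg_{jt},\qquad c_t=p_t-\gamma_t,\qquad z=\rho_{K+1}r_{K+1}.
\]
Multiply \eqref{eq:regs} by $\rho_j$, sum over $j$, and use \eqref{eq:digits}. We obtain
\begin{equation}\label{eq:identity}
A(x)=\sum_{t=1}^Tc_t\beta_t(x)+z(x)\qquad(x\in X).
\end{equation}

\subsection{Separation of scales}
We verify \eqref{eq:super}. Fix $t\le T$, and let $j$ be such that $P_{j-1}<t\le P_j$. Within the register $r_j$,
\[
p_t-\sum_{t<\tau\le P_j}p_\tau=\rho_j .
\]
For the later registers and the output, \eqref{eq:tail} gives
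\[
\sum_{\tau>P_j}p_\tau+2|z|\le2\sum_{i>j}2^{\ell_i}\rho_i\le\frac47\rho_j .
\]
A digit $\beta_\tau$ with $\tau\ge t$ is used only by registers $r_i$ with $i>j$. Hence
\begin{equation}\label{eq:gamma}
\sum_{\tau\ge t}|\gamma_\tau|\le\sum_{i>j}\rho_i\sum_\tau|g_{i\tau}|\le\frac27\rho_j .
\end{equation}
Together these estimates yield, at every point of $X$,
\[
c_t-\sum_{\tau>t}|c_\tau|-2|z|\ge\Big(1-\frac47-\frac27\Big)\rho_j>0 .
\]

\subsection{Folding}
Choose the controls by
\[
v\cdot x-u_0=A(x)-\frac12\sum_{t=1}^Tc_t,\qquad u_t=\frac{8^tc_t}2\quad(1\le t\le T),\qquad u_t=0\quad(T<t\le S).
\]
Fix $x\in X$, and let $\eta_t$ be as in Lemma \ref{lem:fold}. By \eqref{eq:identity}, $\xi^0=|\eta_0|$. The lemma and induction give $\xi^t=8^t|\eta_t|$ for $t\le T$. Since $\eta_T=z$ and $\rho_{K+1}=8^{-S}$, we conclude that
\[
\xi^S=8^S|z|=|r_{K+1}|.
\]

It remains to bound the controls. By \eqref{eq:tail} with $j=0$, each of $\|v\|_1+|A(0)|$, $\sum_tp_t$ and $\sum_t|\gamma_t|$ is at most $2/7$. Thus $\|v\|_1\le1$ and $|u_0|\le4/7$. For $P_{j-1}<t\le P_j$ we have $\rho_j\le p_t\le8^{-t}$, so \eqref{eq:gamma} gives $0<c_t\le2\cdot8^{-t}$. Hence $0\le u_t\le1$ for all $t\ge1$. This proves Theorem \ref{th:digit}. \qed

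\subsection{Rounding the target: proof of Theorem \ref{th:main}}
\mbox{}

\noindent\textbf{Step 1 (The rounded network).} Let $h=2^{-p}$, where $p$ is the least integer with
\[
h\,\big(2+dq+k(\kappa+1)\big)\le\varepsilon/\kappa .
\]
Round the coefficients of \eqref{eq:target} toward zero: the entries of $a_j$ to multiples of $qh^2$, the numbers $a_{j0}$ to multiples of $h^2$, and the numbers $w_{ji}$ to multiples of $h$. Denote the results by $\hat a_j,\hat a_{j0},\hat w_{ji}$. For $x\in G_q$ and $j\le k+1$, define recursively
\[
\hat z_j=\hat a_j\cdot x+\hat a_{j0}+\sum_{i<j}\hat w_{ji}\sigma(\tilde z_i),\qquad \tilde z_j=h\lfloor\hat z_j/h\rfloor .
\]
Then $\hat z_j\in h^2\Z$. We claim that
\begin{equation}\label{eq:error}
|\tilde z_j-z_j|\le\varepsilon\qquad(j\le k+1).
\end{equation}
Fix $x$ and put $e_j=\tilde z_j-a_j\cdot x-a_{j0}-\sum_{i<j}w_{ji}\sigma(\tilde z_i)$, so that $\tilde z_j=z_j^e(x)$. Suppose that $|e_i|\le\varepsilon/\kappa$ and $|\tilde z_i-z_i|\le\varepsilon$ for all $i<j$. Then $\sigma(\tilde z_i)\le\kappa+1$ for those $i$, and
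\[
|e_j|\le h+dqh^2+h^2+kh(\kappa+1)\le\varepsilon/\kappa .
\]
The value $z_j^e$ depends only on $e_1,\dots,e_j$. Therefore \eqref{eq:cond} gives \eqref{eq:error} for $j$, which completes the induction. In particular, $|\hat z_j|\le\kappa+2$.

\smallbreak
\noindent\textbf{Step 2 (The digit circuit).} Let $m$ be the least integer with $2^m>(\kappa+2)h^{-2}$. For $j=1,\dots,k+1$ in turn, introduce the register
\[
Z_j=h^{-2}\hat z_j+2^m\in\{0,\dots,2^{m+1}-1\},
\]
and let $\beta_{j,t}$ be its digit of weight $2^t$. We have $\beta_{j,m}=1$ exactly when $\hat z_j\ge0$. In that case the lower digits are those of $h^{-2}\hat z_j$.

After $Z_j$, add the registers $\beta_{j,t}+\beta_{j,m}$ for $p\le t<m$, each of length $2$. Their leading digits are $\pi_{j,t}=\beta_{j,t}\beta_{j,m}$, and
\begin{equation}\label{eq:relu}
\sigma(\tilde z_j)=h^2\sum_{t=p}^{m-1}2^t\pi_{j,t},\qquad \lfloor\sigma(\tilde z_j)\rfloor=h^2\sum_{t=2p}^{m-1}2^t\pi_{j,t}.
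\end{equation}
It follows that
\[
Z_j=h^{-2}(\hat a_j\cdot x+\hat a_{j0})+2^m+\sum_{i<j}\sum_{t=p}^{m-1}2^t\hat w_{ji}\,\pi_{i,t}
\]
is affine in $x$ and in earlier digits. The absolute values of its coefficients add up to at most $(d+2+k\kappa)2^m$. We may therefore give $Z_j$ the length $\ell=m+\lceil\log(d+2+k\kappa)\rceil$.

Either expression in \eqref{eq:relu}, with $j=k+1$, can serve as an output register of length $m$. Since $p$, $m$ and $\ell$ are $O(\log(kdq\kappa/\varepsilon))$, the size of the circuit satisfies
\[
S\le(k+1)(\ell+2m)+m\le Ck\log(kdq\kappa/\varepsilon).
\]

\smallbreak
\noindent\textbf{Step 3 (Conclusion).} Take the output $\sigma(\tilde z_{k+1})$. Theorem \ref{th:digit}, \eqref{eq:error} and \eqref{eq:foldnorm} give (a).

For (b), apply the construction to $\Psi+1/2$, which has condition $\kappa+1$, with $\varepsilon=1/8$. Then $\tilde z_{k+1}(x_i)\in[y_i+\frac18,y_i+\frac78]$. The output $\lfloor\sigma(\tilde z_{k+1})\rfloor$ therefore equals $y_i$ at each $x_i$. \qed

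\section{Proof of the lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{th:lower}]
\mbox{}

\noindent\textbf{Step 1 (The target).} Put $r=w+1$. We use the coordinates $u=q(x-(\frac12,\dots,\frac12))$, in which $G_q$ consists of the integer points of $[-2^{b+1},2^{b+1}]^d$. An affine change of coordinates does not alter the width or depth of an MLP. Split $u=(u_1,\dots,u_r)$ into blocks of $m$ coordinates, and set
\[
\Psi=\sigma\Big(1-\sum_{i=1}^r\sigma(1-\|u_i\|_1)\Big).
\]
On the grid, $\Psi=1$ if all blocks are nonzero, and $\Psi=0$ otherwise.

This network has $2d+r+1=k$ neurons. In the variable $x$, its coefficients and preactivations are bounded by $dq$. A perturbation $e$ changes its preactivations by at most $(r(2m+1)+2)\|e\|_\infty\le dq\|e\|_\infty$. Hence it has condition $\kappa=dq$.

Let $\phi$ be an MLP of width at most $w$ and depth $L$ with $|\phi-\Psi|<1/2$ on the grid. We will prove that
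\begin{equation}\label{eq:lower}
2^r\,rwL\ge mb-\log r .
\end{equation}
This suffices. Indeed, together with $L\ge1$ it gives $L\ge c_w'mb$, while $k\log(kdq\kappa)\le C_wmb$ when $b\ge\log m$. Here $c_w'$ and $C_w$ depend only on $w$. Suppose that \eqref{eq:lower} fails.

\smallbreak
\noindent\textbf{Step 2 (A box of one color).} The \emph{pattern} of a point is the set of neurons of $\phi$ with positive preactivation there. There are at most $2^{wL}$ patterns. The points with a given pattern form a convex set, on which $\phi$ is affine.

Let $Q=\{2,4,\dots,2^{b+1}\}^m$, so that $|Q|=2^{mb}$. Let $\Pi_i$ be the projection that sets block $i$ to zero. Color each $u\in Q^r$ by the list of the patterns of $\Pi_1u,\dots,\Pi_ru$. Some color class $E$ has density $\alpha\ge2^{-rwL}$ in $Q^r$.

Choose $u^0,u^1\in Q^r$ independently and uniformly, and consider the $2^r$ points
\begin{equation}\label{eq:box}
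(u_1^{\omega_1},\dots,u_r^{\omega_r}),\qquad\omega\in\{0,1\}^r .
\end{equation}
Applying the Cauchy--Schwarz inequality once in each block shows that they all lie in $E$ with probability at least $\alpha^{2^r}$. The probability that $u_i^0=u_i^1$ for some $i$ is at most $r2^{-mb}$. This is smaller than $\alpha^{2^r}$, because \eqref{eq:lower} fails. We can therefore fix $u^0,u^1$ that differ in every block and for which all the points \eqref{eq:box} have the same color.

\smallbreak
\noindent\textbf{Step 3 (A collision in the first layer).} Let $\bar u=(u^0+u^1)/2$. Let $f_i\in\Z^d$ equal $(u_i^1-u_i^0)/2$ in block $i$ and zero elsewhere. The $w+1$ vectors $W_1f_i$ lie in a space of dimension at most $w$, so they are linearly dependent. Dividing a dependence relation by a coefficient of largest absolute value, we find an index $i$ with
\[
W_1f_i=\sum_{j\ne i}t_jW_1f_j,\qquad|t_j|\le1 .
\]
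Thus $\phi$ takes the same value at
\[
u'=\Pi_i\bar u+f_i\qquad\text{and}\qquad u''=\Pi_i\bar u+\sum_{j\ne i}t_jf_j .
\]
The point $u'$ belongs to the grid and has no zero block, so $\phi(u')>1/2$. The point $u''$ lies in the convex hull of the images of \eqref{eq:box} under $\Pi_i$. These images are grid points with label $0$ and a common pattern, so $\phi(u'')<1/2$. This contradiction proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:grid}]
For every $\theta\in\Theta$ there is a unit vector $f\in\ker W_1$, and $\phi(\theta,\cdot)$ is constant in the direction $f$. Let $U=\{x:\Psi(x)\le1/20\}$. For $x\in U$, the point $x+f/4$ lies in the cube, and
\[
\Psi(x+f/4)-\Psi(x)\ge\frac14-2\Psi(x)\ge\frac3{20}.
\]
At least one of $x$ and $x+f/4$ therefore belongs to
\[
E_\theta=\{x\in[0,1]^3:|\phi(\theta,x)-\Psi(x)|>1/20\}.
\]
Hence the volume of $E_\theta$ is at least half that of $U$.

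If $c\sqrt N<1$ there is nothing to prove. Otherwise, apply \eqref{eq:vc1} and \eqref{eq:vcdim} to the sets $E_\theta$ with depth at most $c\sqrt N$, taking $\delta=e^{-cN}$. The deviation is at most $C\sqrt c$. For $c$ small enough, every such $E_\theta$ thus contains a sample point.
\end{proof}

\section{Proof of the cost and training theorems}\label{sec:train}

\begin{proof}[Proof of Theorem \ref{th:cost}]
\mbox{}

\noindent\textbf{Step 1 (From circuits to controls).} Take the $d$ coordinates of $qx$ as registers of length $b+1$, and append the gates of a smallest circuit as in Remark \ref{rem:bool}. This is a digit circuit of size $n+2s(\D)+1$. Theorem \ref{th:digit} and \eqref{eq:foldnorm} give the first inequality.

\smallbreak
\noindent\textbf{Step 2 (From controls to circuits).} If all labels agree, then $s(\D)\le1$. Otherwise, choose an interpolant $\theta\in\Theta$ with $R=\tnorm\theta^2\le\cost(\D)+1$. By Lemma \ref{lem:norm}(ii), $L\le4R+\log d\le4\Lambda$. By Lemma \ref{lem:norm}(i), on the cube all states and the output have norm at most
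\[
e^R\big(\sqrt d+(L+1)\sqrt R\big)\le2^{C\Lambda}.
\]

Evaluate \eqref{eq:mlp} with the parameters and all intermediate results rounded to multiples of $2^{-p}$. As long as the computed state is within distance $1$ of the true one, the next layer introduces an error of at most $2^{C\Lambda-p}$. The subsequent layers amplify this error by at most $e^R$. By induction on the layers, a choice $p=O(\Lambda)$ keeps all accumulated errors below $1/4$. Comparing the computed output with $1/2$ then gives the labels.

This evaluation uses $O(L+d)=O(\Lambda)$ additions, multiplications and comparisons of numbers with $O(\Lambda)$ bits. Each has a circuit with $O(\Lambda\log^2\Lambda)$ gates, by the Sch\"onhage--Strassen multiplication method \cite{SS}. The second inequality follows.

\smallbreak
\noindent\textbf{Step 3 (The exponent).} Let $q=1$ and let $d\ge4$ be even. By Shannon's counting argument \cite{Sha}, some labeling $y$ of $\{0,1\}^d$ has $s(\D)\ge c2^d/d$. We bound its cost by a classical table look-up.

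Split $x=(x',x'')$ into halves. All the indicators $\mathbf 1_{\{x'=a'\}}$ and $\mathbf 1_{\{x''=a''\}}$ are computed with $d2^{d/2}$ gates. For each $a''$, introduce the register
\[
y(x',a'')=\sum_{a'}y(a',a'')\mathbf 1_{\{x'=a'\}}
\]
with length $d$. One more gate multiplies its last digit by $\mathbf 1_{\{x''=a''\}}$. The sum of these products is $y(x)$. This digit circuit has size $O(d2^{d/2})$, so $\Lambda\le Cd2^{d/2}$. Letting $d\to\infty$ shows that no smaller power of $\Lambda$ is possible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:train}]
(a) Write $\Delta=d+\log N+\sqrt{\log(2/\delta)}$. For each $L\ge1$, apply \eqref{eq:vc1} and \eqref{eq:vcdim}, with failure probability $\delta2^{-L-1}$, to the sets
\[
\{(x,y):\loss(\bar\phi(\theta,x),y)>t\},\qquad t\in[0,1],\quad\theta\in\Theta\text{ of depth }L .
\]
Integrate over $t$ and take a union bound over $L$. With probability at least $1-\delta/2$, every $\theta\in\Theta$, of any depth $L$, satisfies
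\begin{equation}\label{eq:dev}
\Risk(\bar\phi(\theta,\cdot))\le\Risk_N(\bar\phi(\theta,\cdot))+C\,\frac{L+\Delta}{\sqrt N}.
\end{equation}

We now replace the depth by the norm. If $L>4\tnorm\theta^2+\log(dN)$, then $\phi(\theta,\cdot)$ is within $1/N$ of a constant, by Lemma \ref{lem:norm}(ii). Constants are networks of depth $1$, and passing to the constant changes both risks in \eqref{eq:dev} by at most $2/N$. So in all cases we may replace $L$ in \eqref{eq:dev} by $4\tnorm\theta^2+\log(dN)$, after enlarging $C$. Moreover, truncation does not increase the loss, since $y\in[0,1]$. For a suitable absolute constant $C_0$ and $\lambda=C_0/\sqrt N$, we obtain
\begin{equation}\label{eq:srm}
\Risk(\bar\phi(\theta,\cdot))\le\J_\lambda(\theta)+\frac{C\Delta}{\sqrt N}\qquad\text{for all }\theta\in\Theta .
\end{equation}

Let $\theta_*$ be given by Theorem \ref{th:main}(a) with $\varepsilon=1/N$. It does not depend on the sample, its loss is bounded by $4$, and $\Risk(\phi(\theta_*,\cdot))\le\Risk(\Psi)+3/N$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
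\[
\J_\lambda(\theta_*)\le\Risk(\Psi)+C\,\frac{k\log(kdq\kappa N)+\Delta}{\sqrt N}.
\]
Since $\J_\lambda(\hat\theta)\le\J_\lambda(\theta_*)+\lambda$, inequality \eqref{eq:srm} proves (a).

\smallbreak
(b) By Theorem \ref{th:main}(b), almost surely $\tnorm{\hat\theta}^2\le R_0:=Ck\log(kdq\kappa)$. Put $L_0=\lceil4R_0+\log(4d)\rceil$. Consider the error sets
\[
\{(x,y)\in G_q\times\{0,1\}:|\phi(\theta,x)-y|\ge1/2\}
\]
of the networks in $\Theta$ of depth at most $L_0$.

The error set of $\hat\theta$ belongs to this family. Indeed, if $\hat\theta$ is deeper than $L_0$, Lemma \ref{lem:norm}(ii) gives $|\phi(\hat\theta,\cdot)-y_1|<1/4$ on the cube. Its error set is then that of the constant network $y_1$. In either case the error set contains no sample point, and \eqref{eq:vc2} and \eqref{eq:vcdim} give the result.
\end{proof}

\section{Further comments and open problems}\label{sec:open}

On digital data, projecting onto a line does not prevent a narrow network from using the rule behind the labels. We close with the limitations of this conclusion and some questions.

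\smallbreak
\noindent{\bf (1) Numerical precision.} Our controls are bounded, but the dynamics \eqref{eq:fold} can expand errors by a factor $8^S$. Evaluating it takes order $S$ bits of precision, and we claim nothing off the grid. It would be useful to know the best depth when the working precision is prescribed.

\smallbreak
\noindent{\bf (2) Low dimension.} In Theorem \ref{th:lower} the dimension is proportional to the number of neurons. We do not know whether the full product $k\log(q\kappa)$ is necessary when $d$ is fixed.

\smallbreak
\noindent{\bf (3) Width versus cost.} Step 2 of the proof of Theorem \ref{th:cost} works at any fixed width. Up to the input length and logarithms, the cost of a dataset at width $2$ is therefore at most a constant times the square of its cost at that width. Is this relation in fact linear?

\smallbreak
\noindent{\bf (4) Ill-conditioned targets.} For binary labels, can the bound of Theorem \ref{th:main}(b) on the depth be replaced by a polynomial in $k$, $d$ and $\log q$, independent of $\kappa$?

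\smallbreak
\noindent{\bf (5) Optimization.} Theorem \ref{th:train} concerns global minimizers and gives no algorithm for finding them. By Remark \ref{rem:bool}, a polynomial-time algorithm valid for all datasets would learn all polynomial-size circuits. This is impossible if pseudorandom functions \cite{GGM} exist. It remains to identify natural classes of data for which short sequences of folds can be found efficiently.

\begin{thebibliography}{99}

\bibitem{AB} M. Anthony and P. L. Bartlett, \emph{Neural Network Learning: Theoretical Foundations}, Cambridge University Press, 1999.

\bibitem{Bar} D. A. Barrington, Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$, \emph{J. Comput. System Sci.} 38 (1989).

\bibitem{BMM} P. L. Bartlett, V. Maiorov and R. Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, \emph{Neural Comput.} 10 (1998).

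\bibitem{Erd} P. Erd\H os, On extremal problems of graphs and generalized graphs, \emph{Israel J. Math.} 2 (1964).

\bibitem{GJ} P. W. Goldberg and M. R. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, \emph{Mach. Learn.} 18 (1995).

\bibitem{GGM} O. Goldreich, S. Goldwasser and S. Micali, How to construct random functions, \emph{J. ACM} 33 (1986).

\bibitem{HS} B. Hanin and M. Sellke, Approximating continuous functions by ReLU nets of minimal width, arXiv:1710.11278.

\bibitem{HZ} M. Hern\'andez and E. Zuazua, Constructive universal approximation and finite sample memorization by narrow deep ReLU networks, arXiv:2409.06555. Another version is entitled \emph{The cost of simultaneous controllability and regularized learning in deep ReLU networks}.

\bibitem{HZ2} M. Hern\'andez and E. Zuazua, Quantitative universal approximation and statistical estimation with narrow ReLU networks, arXiv:2612.08525.

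\bibitem{Jac} A. Jacot, Deep learning as a convex paradigm of computation: minimizing circuit size with ResNets, preprint, 2025.

\bibitem{KR} H. J. Karloff and W. L. Ruzzo, The iterated mod problem, \emph{Inform. and Comput.} 80 (1989).

\bibitem{KMP} N. Kim, C. Min and S. Park, Minimum width for universal approximation using ReLU networks on compact domain, \emph{ICLR}, 2024.

\bibitem{Lu} Z. Lu, H. Pu, F. Wang, Z. Hu and L. Wang, The expressive power of neural networks: a view from the width, \emph{NeurIPS}, 2017.

\bibitem{Mon} G. Mont\'ufar, R. Pascanu, K. Cho and Y. Bengio, On the number of linear regions of deep neural networks, \emph{NeurIPS}, 2014.

\bibitem{PLYS} S. Park, J. Lee, C. Yun and J. Shin, Provable memorization via deep neural networks using sub-linear parameters, \emph{COLT}, 2021.

\bibitem{PYLS} S. Park, C. Yun, J. Lee and J. Shin, Minimum width for universal approximation, \emph{ICLR}, 2021.

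\bibitem{SS} A. Sch\"onhage and V. Strassen, Schnelle Multiplikation gro\ss er Zahlen, \emph{Computing} 7 (1971).

\bibitem{Sha} C. E. Shannon, The synthesis of two-terminal switching circuits, \emph{Bell System Tech. J.} 28 (1949).

\bibitem{Sie} J. W. Siegel, Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data, arXiv:2302.00834.

\bibitem{SiSo} H. T. Siegelmann and E. D. Sontag, Analog computation via neural networks, \emph{Theoret. Comput. Sci.} 131 (1994).

\bibitem{Tel} M. Telgarsky, Benefits of depth in neural networks, \emph{COLT}, 2016.

\bibitem{VYS1} G. Vardi, G. Yehudai and O. Shamir, On the optimal memorization power of ReLU neural networks, \emph{ICLR}, 2022; arXiv:2110.03187.

\bibitem{VYS2} G. Vardi, G. Yehudai and O. Shamir, Width is less important than depth in ReLU neural networks, \emph{COLT}, 2022; arXiv:2202.03841.

\bibitem{YY} X. Yang and Y. Yang, Memorization capacity of deep ReLU neural networks characterized by width and depth, arXiv:2603.09589.

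\end{thebibliography}

\end{document}
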